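\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\e}{\mathsf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Arg}{Arg}

\title{The Exact Computational Threshold of Frequency Continuation\\ for Inverse Medium Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets of frequencies make inverse medium scattering solvable in polynomial time. The setting is the planar Helmholtz equation with finitely many incident plane waves and smooth, weak media that may delay the wave by any fixed number of cycles. To every finite set of frequencies we attach an explicit number $\delta_*$. For noise levels below $\delta_*$, inversion takes polynomial time. Above $\delta_*$ it is NP-hard, even if the medium is a sum of identical disjoint bumps with known centers. For frequencies growing by a factor $\rho$ from a low starting frequency, $\delta_*=\sin(\pi/(1+\rho))$. A multi-level network, trained one frequency at a time by convex programs, generalizes at every noise level below this value. If one-way functions exist, no efficient learner has the same guarantee above it. Finally, assuming the hardness of learning with errors, we construct ensembles with independent bump heights and random noise whose data have a stable inverse, yet on which no efficient algorithm improves on the constant guess. Adding one frequency, six times lower than the lowest, makes the same media efficiently recoverable.
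\end{abstract}

\section{Introduction}
The inverse medium problem asks for the refractive index of an object, given the waves that it scatters. It is a basic model in ultrasound, microwave and seismic imaging. High frequencies give accuracy, but they reveal travel times only modulo a period. The resulting ambiguity, known as cycle skipping, produces many local minima in the data misfit.

Two kinds of remedies have been developed.
\begin{itemize}
\item[(i)] Frequency continuation solves the problem first at a low frequency and then at successively higher ones \cite{Bunks,Chen,BLLT,BGG}. The usual rule of thumb is to keep travel-time errors below half a period \cite{VO}. Sufficient conditions for convergence are given in \cite{BT}, and recently, with a rule for enlarging the band in one dimension, in \cite{WL}.
\item[(ii)] Other methods keep the data and change the inversion, for example by using a transport distance as the misfit \cite{EF} or by learning the inverse map from examples.
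\end{itemize}
The two ideas are combined by Melia et al.\ \cite{Melia} and by Liu, Cao, Lin and Zhong \cite{LCLZ}. The latter add one subnetwork per frequency and train it with the earlier ones frozen. They test this design on sums of radial bumps, illuminated from a fixed set of directions at the multiples of one frequency. They argue that marching in frequency replaces a difficult global task by simple local ones. Their theorem concerns the fit to the training set in the linear source problem, and leaves the premise open. Is the task really hard when the frequency steps are too large, or would a better misfit or a better network solve it? Many rays cross the same object, and this redundancy often removes the ambiguity in principle.

In this work, we show that the redundancy cannot in general be exploited efficiently, and we find the exact boundary. The results concern the full Helmholtz equation in a regime where rays are nearly straight but the Born approximation fails.
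\begin{itemize}
\item[(i)] Every set of frequencies has an explicit noise threshold separating polynomial time from NP-hardness (Theorem~\ref{th1}). The half-period rule is an exact complexity threshold, and logarithmically many frequencies are necessary however they are placed (Corollary~\ref{cor}).
\item[(ii)] On geometric sequences of frequencies, level-by-level convex training succeeds on unseen media all the way up to the threshold (Theorem~\ref{th2}).
\item[(iii)] Hardness also occurs for independent uniform bump heights and random noise, although a stable inverse of very simple form exists. One additional low frequency removes it (Theorem~\ref{th3}).
\end{itemize}

The closest earlier results come from several areas. Unwrapping one phase with the help of a coarser one is classical in optical metrology \cite{HS}, and our positive results build on it. Tomography from densely sampled wrapped projections is studied in \cite{BBK}. Resolving the integer ambiguities of a general linear model is a lattice problem \cite{HB}, and a formulation of planar phase unwrapping is NP-hard \cite{CZ}. Learning a periodic neuron is as hard as lattice problems \cite{SZB}. Posterior sampling can be intractable when the prior encodes a one-way function \cite{Gupta}, and local Markov chains can be slow for specially designed nonlinear forward maps \cite{BMNW}. In contrast, our forward map is dictated by the wave equation, the unknown ranges over a cube, and the receivers are equispaced. The hard instance therefore has to be built from the positions of bumps in the plane. The construction is related in spirit to the hardness of discrete tomography \cite{GGP} and the universality of transportation polytopes \cite{DO}, but no integrality is imposed on the unknown: it is created by the missing frequencies. To our knowledge, no exact computational threshold for frequency continuation was known.

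Section~\ref{sc2} describes the problem. Section~\ref{sc3} presents the threshold, the training algorithm and the main theorems, which are proved in Section~\ref{sc4}. Section~\ref{sc5} discusses their scope, and the Appendix contains the estimate for the Helmholtz equation.

\section{Problem Setting}\label{sc2}
Let $\Omega=\{\mathbf r\in\mathbb R^2:|\mathbf r|<2\}$ and $\e(\theta)=e^{2\pi\ii\theta}$. We fix a finite set $\mathcal P\subset\mathbb S^1$ of incident directions, at least three of which are pairwise nonparallel. We also fix a \emph{schedule} of frequencies $0<\nu_1<\dots<\nu_N$. The frequencies and the coordinates of the directions are algebraic numbers, and all constants may depend on them.

\medskip
\noindent\textbf{Scenes and media.} A \emph{scene} consists of $J$ equispaced receivers on $\partial\Omega$ and nonnegative smooth functions $b_1,\dots,b_D$ compactly supported in the open unit disk. A direction $\mathbf p\in\mathcal P$ and a receiver $\mathbf r$ define the \emph{ray} $\ell=\{\mathbf r-t\mathbf p:t\ge0\}$. We put
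\[
M_{\ell j}=\int_\ell b_j\dd s,\qquad\text{and require}\qquad \sum_jM_{\ell j}\le1\quad\text{for every ray }\ell .
\]
The \emph{size} of the scene is a given integer $s\ge D+J+\sum_j\|b_j\|_{C^5}$. For a scale $K\ge s^{18}$, the media and the wavenumbers are
\[
q_x=\frac2K\sum_{j=1}^Dx_jb_j,\quad x\in[0,1]^D,\qquad\qquad\kappa_n=2\pi K\nu_n .
\]
We call $(Mx)_\ell\in[0,1]$ the \emph{delay} of the ray $\ell$. A \emph{bump scene} is a scene whose $b_j$ are translates of one radial function and have disjoint supports.

\medskip
\noindent\textbf{Data.} For $\phi^{\rm inc}=e^{\ii\kappa_n\mathbf p\cdot\mathbf r}$, the total field solves
\[
\Delta\phi+\kappa_n^2(1+q_x)\phi=0\quad\text{in }\mathbb R^2,
\]
and $\phi-\phi^{\rm inc}$ satisfies the Sommerfeld radiation condition. The exact datum $F_{n\ell}(x)$ is the value of $\phi/\phi^{\rm inc}$ at the receiver of $\ell$. The following quantitative form of the eikonal approximation is proved in the Appendix.

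\begin{lemma}\label{le1}
Let $s$ be sufficiently large, $\mathbf p\in\mathcal P$ and $\mathbf r\in\partial\Omega$. Let $t$ be the integral of $\sum_jx_jb_j$ over the half-line from $\mathbf r$ in the direction $-\mathbf p$. Then, at $\mathbf r$,
\begin{equation}\label{ray}
\Big|\frac{\phi}{\phi^{\rm inc}}-\e(\nu_nt)\Big|+\Big|\frac{\nabla\phi}{\ii\kappa_n\phi^{\rm inc}}-\mathbf p\,\e(\nu_nt)\Big|\le\epsilon:=Cs^8K^{-1/2}.
\end{equation}
Moreover, $F(x)$ can be computed to accuracy $\eta$ from point values of the $b_j$ in time polynomial in $K$ and $1/\eta$.
\end{lemma}

Thus $\nu_n$ bounds the number of cycles by which the medium can delay the wave at level $n$. Note that $\epsilon\le C/s$. All statements below are for $s\ge s_0$, where $s_0$ depends on the fixed parameters. Since $s$ is only an upper bound, this is just a lower bound on $K$.

\medskip
\noindent\textbf{The computational problem.} For $0<\delta<\delta'$, we define the following task.
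\begin{quote}
$\mathrm{Fit}(\delta,\delta')$: given a scene, $K$, and data $y$ with $\|y-F(x^\dagger)\|_\infty\le\delta$ for some $x^\dagger\in[0,1]^D$, find $x\in[0,1]^D$ with $\|y-F(x)\|_\infty\le\delta'$.
\end{quote}
The input includes $M$, and running time is measured in $s$. The lower bounds hold with $K$ a fixed power of $s$, so the forward problem is solvable in polynomial time. We call the task NP-hard if a polynomial-time algorithm for it implies $\mathrm P=\mathrm{NP}$. All estimates leave room for rounding real numbers to $O(\log s)$ digits, and we do not track this rounding.

\section{The Threshold and the Multi-Level Framework}\label{sc3}

\subsection{The Frequency Threshold}
Define
\begin{equation}\label{dstar}
\omega(\tau)=\max_{1\le n\le N}|\sin(\pi\nu_n\tau)|,\qquad
\delta_*=\min\Big\{\omega(\tau):\ \frac1{2\nu_N}\le\tau\le1\Big\},
\end{equation}
with $\delta_*=1$ if the interval is empty. Since $|\e(\nu t)-\e(\nu t')|=2|\sin\pi\nu(t-t')|$, this is the noise level at which a \emph{single} ray becomes ambiguous. It also governs the complexity of using all rays together.

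\begin{theorem}\label{th1}
Let $0<\delta<1$.
\begin{itemize}
\item[(i)] If $\delta<\delta'<\delta_*$, then $\mathrm{Fit}(\delta,\delta')$ is solvable in polynomial time. Every solution satisfies $\|M(x-x^\dagger)\|_\infty\le\delta'/(2\nu_N)$.
\item[(ii)] If $\delta>\delta_*$ and $\eta>0$, there is $\delta'>\delta$ such that $\mathrm{Fit}(\delta,\delta')$ is NP-hard on bump scenes in which each ray meets at most six bumps. Moreover, restrict to those instances whose solutions all satisfy $\|x-x^\dagger\|_\infty\le\eta$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves $\|x-x^\dagger\|_\infty<1/2$ with probability $2/3$ on each of them.
\end{itemize}
\end{theorem}

The last assertion shows that the obstacle is computational: it persists when the data determine the medium as accurately as we wish. From now on we write
\[
\beta=\pi^{-1}\arcsin\delta\in(0,1/2).
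\]

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] If $\nu_n=n\nu_1$, then $\delta_*>0$ for $\nu_1<1$ and $\delta_*=0$ for $\nu_1\ge1$.
\item[(b)] If $\nu_n=\rho^{n-1}\nu_1$ with $\nu_1\le1/2$ and $\nu_N\ge1$, then $\delta_*=\sin\frac{\pi}{1+\rho}$.
\item[(c)] Fix $\delta$ and the highest frequency $\nu_N\ge1$. If
\[
N\le\frac{\log(2\nu_N)}{\log(1/\beta)},
\]
then every schedule falls under Theorem~\ref{th1}(ii). If $N>1+\log(2\nu_N)/\log(1/\beta-1)$, the geometric schedule with $\nu_1=1/2$ falls under Theorem~\ref{th1}(i).
\end{itemize}
\end{corollary}

The guess $1/2$ for a delay is wrong by at most $\nu_1/2$ periods of the lowest frequency, so (a) is the half-period rule. By (b), the critical ratio at $\delta=0.05$ is $\rho\approx61.8$.

\subsection{Multi-Level Training Algorithm}
As in \cite{LCLZ}, level $n$ receives only the previous output and the data at $\kappa_n$, and it is trained with the earlier levels frozen. Our output is the vector of delays, and the subnetwork acts on each ray separately. Let $W_1,\dots,W_L$ be independent standard Gaussian vectors in $\mathbb R^4$, which are not trained. Set
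\[
\mathcal N_\Theta(a,y)=\sum_{l=1}^L\Theta_l\max\{0,\,W_l\cdot(a,\operatorname{Re}y,\operatorname{Im}y,1)\},\qquad
a_{0\ell}=\tfrac12,\quad a_{n\ell}=\mathcal N_{\Theta_n}(a_{n-1,\ell},y_{n\ell}).
\]
Suppose that, for some $\beta'\in(\beta,1/2)$,
\begin{equation}\label{march}
\nu_1+\beta'<1,\qquad \beta'(1+\nu_n/\nu_{n-1})<1\quad(2\le n\le N).
\end{equation}
Given training pairs $(x_{[i]},y_{[i]})$, $1\le i\le S$, we solve for $n=1,\dots,N$ the convex quadratic program
\begin{equation}\label{qp}
\Theta_n=\arg\min\Big\{|\Theta|^2:\ \big|\mathcal N_\Theta(a_{n-1,\ell,[i]},y_{n\ell,[i]})-(Mx_{[i]})_\ell\big|\le\frac{\beta'}{2\nu_n}\ \text{ for all }i,\ell\Big\}.
\end{equation}
A medium is then obtained from $a_N$ by the linear program $x\in[0,1]^D$, $\|Mx-a_N\|_\infty\le\beta'/(2\nu_N)$. We call a distribution of pairs $(x,y)$ \emph{$\delta$-admissible} if $x\in[0,1]^D$ and $\|y-F(x)\|_\infty\le\delta$ almost surely.

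\begin{theorem}\label{th2}
\leavevmode
\begin{itemize}
\item[(i)] Assume \eqref{march} and let $\eta>0$. There is a width $L$, independent of the scene, such that the following holds with probability at least $1-\eta$ over $W$. For every scene and every $\delta$-admissible distribution, the programs \eqref{qp} are feasible. If the training pairs and a test pair $(x,y)$ are drawn independently from this distribution, then
\[
\mathbb P\Big(\|a_n-Mx\|_\infty\le\frac{\beta'}{2\nu_n}\ \text{ for }n=1,\dots,N\Big)\ge1-\frac{NL}{S+1}.
\]
\item[(ii)] Let $\delta_*<\delta<1$, and assume that one-way functions exist. There are bump scenes with efficiently samplable $\delta$-admissible distributions on which every polynomial-time learner finds $a$ with $\|a-Mx\|_\infty<1/(4\nu_N)$ only with probability $o(1)$ as $s\to\infty$.
\end{itemize}
\end{theorem}

For the schedules of Corollary~\ref{cor}(b), condition \eqref{march} can be met exactly when $\delta<\delta_*$. The two parts then match, since $\beta'/(2\nu_N)<1/(4\nu_N)$.

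\subsection{Independent Heights and Random Noise}
The lower bounds above use specially chosen heights and noise. To remove both, we use the standard learning with errors (LWE) assumption \cite{Regev}.

\begin{assumption}\label{lwe}
For every fixed integer $c\ge1$, let $\alpha=k^{-c}$ and let $Q$ be the least power of two with $Q\ge k^{c+1}$. Let $\mathbf s,\mathbf a_1,\mathbf a_2,\dots$ be uniform in $\{0,\dots,Q-1\}^k$ and let $\varepsilon_i\sim N(0,\alpha^2)$, all independent. Then polynomially many pairs $(\mathbf a_i,g_i)$ with $g_i=\mathbf a_i\cdot\mathbf s/Q+\varepsilon_i\bmod1$ can be distinguished in randomized polynomial time from pairs with independent uniform $g_i\in\mathbb R/\mathbb Z$ only with advantage $o(1)$ as $k\to\infty$.
\end{assumption}

The assumption is supported by quantum reductions from worst-case lattice problems with polynomial approximation factors \cite{Regev,PRS}.

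\begin{theorem}\label{th3}
Let $\nu_n=3n$ for $1\le n\le N$. There are an integer $c_0$ and efficiently samplable random bump scenes of size $s=k^{c_0}$, $k\to\infty$, with at most three bumps on each ray, that have the following properties. Fix an integer $c\ge2$, and put $\delta=s^{-c}$ and $K=s^{2c+20}$. Let $x$ be uniform in $[0,1]^D$. Let $y-F(x)$ have independent entries, uniform in the complex disk of radius $\delta$.
\begin{itemize}
\item[(i)] With probability $1-o(1)$ over the scene, there is an integer matrix $R$, with absolute row sums at most $s$, such that
\[
\hat x=\frac1{2\pi}R\,(\Arg y_{1\ell})_\ell\bmod1
\qquad\text{satisfies}\qquad
\frac1D\,\mathbb E\|\hat x-x\|_2^2\le Cs\delta .
\]
\item[(ii)] Under Assumption~\ref{lwe}, let $\hat x$ be computed in randomized polynomial time from the scene, $y$, and polynomially many independent training pairs. Then, averaging also over the scene,
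\[
\mathbb E\Big[\frac1D\|\hat x-x\|_2^2\Big]\ge\frac1{12}-o(1).
\]
\item[(iii)] If the frequency $\nu=1/2$ is added, with the same noise, then on the scenes of (i) a polynomial-time frequency continuation achieves $\|\hat x-x\|_\infty\le6s\delta$.
\end{itemize}
\end{theorem}

The value $1/12$ is the error of the constant guess $\hat x_j=1/2$. Thus one linear layer with a sawtooth activation recovers the medium from the measured phases, but no efficient training procedure finds any useful reconstruction.

\section{Theoretical Analysis}\label{sc4}
The lower bounds rest on two lemmas. The first realizes any integer matrix as a bump scene. Every line through a bump in every incident direction is measured, so no such line may give away extra information.

Consider points $\mathbf z_1,\dots,\mathbf z_D$ with signs $\sigma_j=\pm1$, partitioned into groups $X_v$ indexed by the columns of an integer matrix $B$. A line is \emph{occupied} if it is parallel to a direction in $\mathcal P$ and contains one of the points. It is a \emph{link} if it contains exactly two points, which lie in the same group and have opposite signs. It has \emph{type} $(i,\pm)$ if, for every $v$, it contains exactly $|B_{iv}|$ points of $X_v$, all of sign $\pm\operatorname{sgn}B_{iv}$.

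\begin{lemma}\label{le2}
Let $B$ have no zero row or column. In time polynomial in $\sum_{i,v}|B_{iv}|$ one can construct signed points and groups such that:
\begin{itemize}
\item[(a)] $|X_v|\le C\sum_i|B_{iv}|$, and $X_v$ is connected by links;
\item[(b)] every occupied line is a link or has a type, and every type occurs.
\end{itemize}
One can also construct equispaced receivers and disjoint radial bumps $b(\cdot-\mathbf z_j)$, of size polynomial in $D$, whose matrix $H$ of ray integrals has the following property. Its nonzero rows are the indicator vectors of the occupied lines, and each occupied line appears for each $\mathbf p\in\mathcal P$ parallel to it.
\end{lemma}

\begin{proof}
Let $\mathbf p_1,\dots,\mathbf p_P$ represent the nonparallel directions in $\mathcal P$, and let $f_k$ be a nonzero linear functional vanishing on $\mathbf p_k$. Rescale $\mathbf p_1,\mathbf p_2$ so that $f_3(\mathbf p_1)=f_3(\mathbf p_2)=1$. Then $\mathbf d=\mathbf p_1-\mathbf p_2$ is parallel to $\mathbf p_3$, and $f_k(\mathbf d)\ne0$ for $k\ne3$. We first construct the points as linear functions of free real parameters.

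\smallskip
\emph{Step 1: one closed polygon for each column.} Stack $B$ and $-B$, and give each row $\alpha$ of the stacked matrix a parameter $c_\alpha$. Split the entries of column $v$ into $h=2\sum_i|B_{iv}|$ units $\pm1$. Half of them are positive, so we can list them with alternating signs, starting with $+$. Let $\alpha_1,\dots,\alpha_h$ be their rows. With new parameters $g_1,\dots,g_h,t_v$, form
\[
U=(c_{\alpha_1},g_1,-g_1,\ c_{\alpha_2},g_2,-g_2,\ \dots,\ c_{\alpha_h},g_h,-g_h),\qquad(\gamma_1,\dots,\gamma_{6h})=(U,-U),
\]
and extend $\gamma$ periodically. It consists alternately of \emph{singles} $\pm c_\alpha$ and \emph{pairs} $\pm(g_u,-g_u)$. Let $\mathbf w_l=\mathbf p_1$ for odd $l$ and $\mathbf w_l=\mathbf p_2$ for even $l$. Define
\[
\mathbf z_1=\gamma_1\mathbf p_1+t_v\mathbf d,\qquad\mathbf z_{l+1}=\mathbf z_l+(\gamma_{l+1}-\gamma_l)\mathbf w_l,\qquad\sigma_l=(-1)^{l-1}.
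\]
Since $3h$ is even, the increments at $l$ and $l+3h$ cancel. The polygon therefore closes after $6h$ steps.

We have $f_3(\mathbf z_l)=\gamma_l$. The single of the $u$-th unit occurs at the positions $3u-2$ and $3u-2+3h$. Both have sign $(-1)^{u-1}$, which is the sign of that unit. Hence, taking all polygons together, the lines $f_3=\pm c_\alpha$ have the type of row $\alpha$. Each line $f_3=\pm g_u$ contains exactly two points, at positions of opposite parity, and is a link.

\smallskip
\emph{Step 2: there are no other forced alignments.} We claim that, unless two points are neighbors on a polygon, the range of their difference as a function of the parameters contains $\mathbf d$. For points on different polygons, vary $t_v$. On one polygon, we may label the points $j$ and $j'$ with $j+2\le j'\le j+3h$. Summation by parts gives
\[
\mathbf z_{j'}-\mathbf z_j=\gamma_{j'}\mathbf w_{j'-1}-\gamma_j\mathbf w_j+\sum_{j<l<j'}(-1)^l\gamma_l\,\mathbf d .
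\]
If a whole pair lies strictly between $j$ and $j'$, its parameter occurs nowhere else in $[j,j']$, and its coefficient is $\pm2\mathbf d$. If no whole pair does but a single does, it is the only single in $[j,j']$, and its coefficient is $\pm\mathbf d$. Otherwise $j'=j+2$, and the three entries are a pair and an adjacent single. The two increments of $\gamma$ are then independent linear forms, so the range is $\mathbb R^2$. This proves the claim.

Consequently, for $k\ne3$, the form $f_k(\mathbf z-\mathbf z')$ vanishes identically only when $\mathbf z,\mathbf z'$ are the ends of an edge parallel to $\mathbf p_k$. All occupied lines in the directions $\mathbf p_1,\mathbf p_2$ are therefore links, and they connect each polygon.

\smallskip
\emph{Step 3: the remaining directions.} We use the doubling familiar from switching components in discrete tomography. With new parameters $u_4,\dots,u_P$, replace each point $\mathbf z$ of sign $\sigma$ by the points
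\[
\mathbf z+\sum_{k\in I}u_k\mathbf p_k\quad\text{of sign }(-1)^{|I|}\sigma,\qquad I\subset\{4,\dots,P\},
\]
all in the group of $\mathbf z$. If $f_k$ agrees identically on the copies $(\mathbf z,I)$ and $(\mathbf z',I')$, then $I$ and $I'$ differ at most in $k$, and $f_k(\mathbf z-\mathbf z')\equiv0$. For $k\le3$ we thus obtain separate copies of the previous lines, possibly with all signs reversed. For $k\ge4$, Step 2 gives $\mathbf z=\mathbf z'$, so every occupied line is a link. These links connect the copies. Hence (a) and (b) hold whenever none of the nonzero forms $f_k(\mathbf z_j-\mathbf z_{j'})$ vanishes, and then the points are distinct.

\smallskip
\emph{Step 4: choice of the parameters.} The coefficient of a parameter in a difference of two points is either $\pm\mathbf p_k$ or an element of $\{0,\pm1,\pm2\}\mathbf p_1+\mathbb Z\mathbf d$. The nonzero coefficients of the forms therefore have modulus at least a constant $c>0$. There are at most $Z=PD^2$ forms. Choose the parameters successively from $\{0,1/Z,\dots,1\}$. A form whose last parameter is being chosen has modulus below $c/(2Z)$ for at most one of these $Z+1$ values. So we can make all nonzero forms at least $c/(2Z)$ in modulus. The points have norm $O(D)$. After rescaling, they lie in the disk of radius $1/2$, and distinct points, as well as distinct parallel occupied lines, are at least $8a$ apart, where $a=c'/D^3$.

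\smallskip
\emph{Step 5: receivers and bumps.} With $J=O(1/a)$ equispaced receivers, both ends of each occupied chord of $\Omega$ are within $a/2$ of a receiver. There are at most $D|\mathcal P|J$ distances between a point and a ray. Some interval $(r-w,r+w)\subset[a,2a]$ with $w=a/(2D|\mathcal P|J+2)$ contains none of them.

The function equal to $\pi^{-1}(r^2-|\mathbf z|^2)^{-1/2}$ for $|\mathbf z|<r$, and to zero elsewhere, has integral $1$ over every line at distance less than $r$ from the origin. Let $b$ be its convolution with a standard radial mollifier of radius $w$. Then $\|b\|_{C^5}\le Cw^{-7}$. The integral of $b$ over a line is $1$ at distance at most $r-w$ and $0$ at distance at least $r+w$. A ray therefore collects either nothing, or weight $1$ from each bump of exactly one occupied line. Each occupied line is collected by the rays that end next to it.
\end{proof}

The second lemma shows that, above the threshold, the data of one ray can force either a prescribed value or a binary choice. When $\delta_*<1$, let $\tau$ be the \emph{smallest} minimizer in \eqref{dstar}. Then
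\begin{equation}\label{min}
0\le t<\tau\ \text{ and }\ \omega(t)\le\delta_*\quad\Longrightarrow\quad t<1/(2\nu_N).
\end{equation}

\begin{lemma}\label{le3}
Let $\delta_*<\delta<1$ and $\eta_1>0$. There are $\gamma>0$ and vectors $y^T\in\mathbb C^N$, for $T=\{1\},\{2\},\{3\},\{0,6\}$, such that $\mu_T(u)=\max_n|\e(\nu_n\tau u/6)-y^T_n|$ satisfies
\[
\mu_T\le\delta-\gamma\ \text{ on }T,\qquad\mu_T(u)>\delta+2\gamma\ \text{ if }u\in[0,6]\text{ and }\operatorname{dist}(u,T)\ge\eta_1 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_n$ be the shortest closed arc of the unit circle containing $\e(\nu_n\tau u/6)$ for all $u\in T$. Its chord has length at most $2\delta_*<2$. We claim that if $u\in[0,6]$ and $\e(\nu_n\tau u/6)\in\Gamma_n$ for all $n$, then $u\in T$.

If $T=\{u_0\}$, then $t=\tau|u-u_0|/6<\tau$ and $\omega(t)=0$. By \eqref{min}, $\nu_Nt<1/2$, so $t=0$. Now let $T=\{0,6\}$, and suppose that $t=\tau u/6\in(0,\tau)$. Both $\omega(t)$ and $\omega(\tau-t)$ are at most $\delta_*$. By \eqref{min}, $\nu_Nt\in(0,1/2)$ and $\nu_N\tau<1$. Also $\nu_N\tau>1/2$, because $\omega(\tau)<1$. Hence $\Gamma_N=\e([\nu_N\tau,1])$, which does not contain $\e(\nu_Nt)$. This contradiction proves the claim.

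Let $\Gamma_n$ have midpoint $\zeta_n$ and half-angle $\theta_n$, so that $\sin\theta_n\le\delta_*$. For $\lambda>\delta_*$, the arc $\Gamma_n$ is the intersection of the unit circle with the closed disk of radius $\lambda$ about
\[
y_n^T=\Big(\cos\theta_n+\sqrt{\lambda^2-\sin^2\theta_n}\Big)\zeta_n .
\]
For $\lambda=\delta$, the claim and compactness give $\min\{\mu_T(u):u\in[0,6],\ \operatorname{dist}(u,T)\ge\eta_1\}>\delta$. This remains true for $\lambda$ slightly below $\delta$, and then $\mu_T\le\lambda<\delta$ on $T$. Take $\gamma$ small enough for all four sets $T$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th1}.}
(i) Put $\delta_1=(\delta+\delta')/2$ and let $\epsilon\le(\delta'-\delta)/4$. By \eqref{ray}, the set
\[
I_\ell=\{t\in[0,1]:\ |\e(\nu_nt)-y_{n\ell}|\le\delta_1\text{ for all }n\}
\]
contains $(Mx^\dagger)_\ell$. Any $t,t'\in I_\ell$ satisfy $\omega(|t-t'|)\le\delta_1<\delta_*$, so $|t-t'|<1/(2\nu_N)$. The $n$-th condition confines $\nu_nt$ modulo $1$ to an interval shorter than $1/2$, because $\delta_1<1$. The integer translates of that interval are more than $1/2$ apart, so $\nu_nt$ and $\nu_nt'$ lie in the same translate. Thus $I_\ell$ is an interval, and it is computed by intersecting a bounded number of explicit intervals.

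The linear program $x\in[0,1]^D$, $(Mx)_\ell\in I_\ell$ for all $\ell$, is feasible, and its solutions have misfit at most $\delta_1+\epsilon<\delta'$. For any solution $x$ of $\mathrm{Fit}(\delta,\delta')$, the number $t=|(Mx-Mx^\dagger)_\ell|$ satisfies $2\omega(t)\le\delta+\delta'+2\epsilon\le2\delta'$. Hence $\nu_Nt<1/2$ and $2\nu_Nt\le\sin(\pi\nu_Nt)\le\delta'$.

\smallskip
(ii) Take a Boolean circuit of AND and NOT gates with prescribed output bits. We encode it by linear equations in $0/1$ variables:
\begin{equation}\label{gates}
\xi-\xi'=0,\qquad\xi+\xi'=1,\qquad\xi+\xi'-2\xi''-\xi'''=0,\qquad2\xi+\xi'=1+o .
\end{equation}
The first copies a wire, and the second negates it. The third makes $\xi''$ the AND and $\xi'''$ the exclusive OR of $\xi,\xi'$. The last, with a new variable $\xi'$, forces the output wire $\xi$ to equal $o\in\{0,1\}$. Using chains of copies, we arrange that each variable occurs in at most three equations. The $0/1$ solutions correspond bijectively to the inputs that produce the prescribed output.

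Let $B$ consist of the left-hand sides in \eqref{gates}, whose right-hand sides we denote by $h_i$, together with one row $6\xi_v$ for each variable. Apply Lemma~\ref{le2}. The groups have size at most a constant $G$, and each line contains at most six points. Multiply the bumps by $\tau/6$, so that $M=\tau H/6$ has row sums at most $1$. Apply Lemma~\ref{le3} with $\eta_1=\min(\eta,1)/(7G+7)$. Put $\delta'=\delta+\gamma$ and let $\epsilon\le\gamma/2$.

A ray that meets no bump receives the data $y_{n\ell}=1$. Every other ray receives a vector $y^T$, chosen according to its line:
\begin{itemize}
\item $T=\{1\}$ for a link;
\item $T=\{0,6\}$ for a line whose type is one of the rows $6\xi_v$;
\item $T=\{n_-\pm h_i\}$ for a line of type $(i,\pm)$ from \eqref{gates} that contains $n_-$ negative points.
\end{itemize}
Inspection of \eqref{gates} shows that $n_-\pm h_i\in\{1,2,3\}$.

Suppose that $\xi$ solves \eqref{gates}. For $j\in X_v$, set $x_j^\dagger=\xi_v$ if $\sigma_j=1$ and $x_j^\dagger=1-\xi_v$ otherwise. The sum of $x^\dagger$ is $1$ on a link and $n_-\pm(B\xi)_i$ on a line of type $(i,\pm)$. It always lies in the assigned set $T$, so $\|y-F(x^\dagger)\|_\infty<\delta$.

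Conversely, let $x\in[0,1]^D$ satisfy $\|y-F(x)\|_\infty\le\delta'$. By \eqref{ray} and Lemma~\ref{le3}, every line sum of $x$ is within $\eta_1$ of its set $T$. Put $\tilde x_j=x_j$ if $\sigma_j=1$ and $\tilde x_j=1-x_j$ otherwise. The links show that $\tilde x$ varies by at most $G\eta_1$ on each group. The row $6\xi_v$ shows that an average of $\tilde x$ over six points of $X_v$ is within $\eta_1$ of some $\xi_v\in\{0,1\}$. Hence
\begin{equation}\label{round}
|\tilde x_j-\xi_v|\le(G+1)\eta_1=\min(\eta,1)/7\qquad(j\in X_v).
\end{equation}
A line of type $(i,+)$ from \eqref{gates} has at most five points, and its sum is $n_-+\sum\sigma_j\tilde x_j$. Therefore $|(B\xi)_i-h_i|\le\eta_1+5/7<1$. Both numbers are integers, so $\xi$ solves \eqref{gates}.

Rounding a solution of $\mathrm{Fit}(\delta,\delta')$ thus gives a satisfying input whenever one exists. Since a proposed input can be checked, the task is NP-hard. If the satisfying input is unique, \eqref{round} places all solutions within $\eta$ of $x^\dagger$, and any $x$ with $\|x-x^\dagger\|_\infty<1/2$ reveals that input. By \cite{VV}, solving uniquely satisfiable instances in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$. \qed

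\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
(a) The positive zeros of $\omega$ are the multiples of $1/\nu_1$.

(b) The point $t=\rho/((1+\rho)\nu_N)$ lies in $[1/(2\nu_N),1]$, and $\omega(t)=\sin\frac\pi{1+\rho}$. Conversely, suppose that $t\in[0,1]$ and $\omega(t)<\sin\frac\pi{1+\rho}$. Then each $\nu_nt$ is at distance less than $1/(1+\rho)$ from an integer. Thus $\nu_nt<\rho/(1+\rho)$ implies $\nu_nt<1/(1+\rho)$, and hence $\nu_{n+1}t<\rho/(1+\rho)$. Starting from $\nu_1t\le1/2$, induction gives $\nu_Nt<1/2$.

(c) Suppose that $\delta_*\ge\delta$. The points $(\nu_nj/(2\nu_N))_{n\le N}$ of $(\mathbb R/\mathbb Z)^N$, for integers $0\le j\le2\nu_N$, are at least $\beta$ apart in the maximum norm. There are more than $2\nu_N$ of them, and the open cubes of side $\beta$ around them are disjoint. So $2\nu_N\beta^N<1$, which proves the first assertion. The second follows from (b) with $\rho=(2\nu_N)^{1/(N-1)}<1/\beta-1$. \qed

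\bigskip
\noindent\textbf{Proof of Theorem~\ref{th2}.}
(i) Put $r_0=1/2$ and $r_n=\beta'/(2\nu_n)$. Choose $\beta_1\in(\beta,\beta')$ and let $\delta+\epsilon\le\sin\pi\beta_1$. Let $Z_n$ be the compact set of pairs $(a,y)$ for which some $t\in[0,1]$ satisfies
\[
|a-t|\le r_{n-1},\qquad|y-\e(\nu_nt)|\le\sin\pi\beta_1 .
\]
For any such $t$, we have $y=|y|\,\e(\nu_nt+\theta)$ with $y\ne0$ and $|\theta|\le\beta_1/2$. By \eqref{march}, $\nu_nr_{n-1}+\beta_1/2<1/2$. Hence the unwrapping map
\begin{equation}\label{unwrap}
U_n(a,y)=a+\frac1{2\pi\nu_n}\Arg\big(y\,\e(-\nu_na)\big)
\end{equation}
is continuous on $Z_n$, and $|U_n(a,y)-t|=|\theta|/\nu_n\le\beta_1/(2\nu_n)$.

Two-layer ReLU networks are dense in $C(Z_n)$ \cite{LLPS}. So one of them approximates $U_n$ with uniform error strictly less than $(\beta'-\beta_1)/(2\nu_n)$, and this survives small perturbations of its finitely many hidden weights. For large $L$, with probability at least $1-\eta$, the vectors $W_l$ include such perturbations for all $N$ levels. Neither $Z_n$ nor $U_n$ depends on the scene. On this event, induction on $n$ shows that all training inputs lie in $Z_n$ and that \eqref{qp} is feasible.

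For the test error we apply the leave-one-out argument of \cite{CC} to the whole cascade. Train on $S+1$ independent pairs. By the optimality conditions and Carath\'eodory's theorem for cones, the unique minimizer $\Theta_n\in\mathbb R^L$ is a nonnegative combination of the inward normals of at most $L$ active constraints. It remains the minimizer when other constraints are deleted. Mark the pairs that supply these constraints, at most $NL$ in total. Deleting an unmarked pair leaves $\Theta_1$ unchanged, hence also the remaining inputs to level $2$, and inductively every $\Theta_n$. An unmarked pair therefore satisfies all the error bounds for the network trained without it. Exchangeability gives the failure bound $NL/(S+1)$.

\smallskip
(ii) Use the scene from the proof of Theorem~\ref{th1}(ii) for a circuit computing a one-way function $f$. The matrix $B$, and hence the scene, does not depend on the prescribed output. Draw a uniform input $\xi$ and prescribe the output $f(\xi)$. The resulting pair $(x^\dagger,y)$ is $\delta$-admissible and efficiently samplable, and $y$ is computable from $f(\xi)$ alone. On a line of positive type for the row $6\xi_v$, the delay is $\tau\xi_v$. Since $\tau\ge1/(2\nu_N)$, delays with error below $1/(4\nu_N)$ reveal $\xi$. An inverter for $f$ can generate the training pairs itself, so it succeeds whenever the learner does. \qed

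\bigskip
\noindent\textbf{Proof of Theorem~\ref{th3}.}
\emph{The scene.} Let $d=2k^2$ and $m=d^4$. Let $A\in\{0,1\}^{m\times d}$ be uniform, and split its columns into a left and a right half. We disregard the exponentially unlikely event that a column or a half-row vanishes, and use any fixed bump scene in that case.

We compute $A\xi$ by additions. For each half-row, with support $j_1<\dots<j_u$, put $\zeta_1=\xi_{j_1}$ and introduce variables $\zeta_2,\dots,\zeta_u$ for the partial sums. The rows of $B$ are the \emph{gate rows} $\zeta_l-\zeta_{l-1}-\xi_{j_l}$ and, for each row of $A$, the \emph{output row} that adds its last left and last right partial sums. Apply Lemma~\ref{le2} and divide the bumps by $3$. Each line has at most three points, $M=H/3$, and
\begin{equation}\label{harm}
|F_{n\ell}(x)-\e(n(Hx)_\ell)|\le\epsilon=Cs^{-c-2}.
\end{equation}
Define $E\in\mathbb Z^{D\times d}$ as follows. For $j\in X_v$, let $(E\xi)_j$ be $\sigma_j$ times the value of the variable $v$ when the additions are performed on $\xi$. Each row of $E$ is nonzero and is supported in one half of the columns. We call the bump $j$ left or right accordingly. The sum of $E\xi$ vanishes on links and on the lines of gate rows. Thus
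\begin{equation}\label{HE}
HE=\Pi A,
\end{equation}
where $\Pi$ is a known matrix whose rows are zero or signed unit vectors.

\smallskip
\emph{Proof of (i).} Since $2^{d^2}>(d^2+1)^d$, any $d^2$ rows of $A$ have two distinct subsets with equal sums. They therefore satisfy a nontrivial relation with coefficients in $\{0,\pm1\}$. So fewer than $d^2$ rows belong to no such relation. By symmetry, the first row belongs to one with probability at least $1-d^2/m$.

Apply this to the matrix $A'$ obtained by flipping the entry $(1,j)$ of $A$, which is also uniform. If $\lambda^\top A'=0$ and $\lambda_1=\pm1$, then $\lambda^\top A$ is the $j$-th unit vector up to sign. A union bound over $j$ shows that, with probability at least $1-1/d$, the matrix $A$ has a left inverse with entries in $\{0,\pm1\}$.

On this event, call a linear form in $x$ \emph{short} if it is an integer combination of rows of $H$ whose absolute coefficient sum is bounded by a fixed polynomial in $k$. For each $v$, choose one $j\in X_v$ and put $\chi_v=\sigma_jx_j$. The links show that $\sigma_{j'}x_{j'}-\chi_v$ is short for all $j'\in X_v$. The lines of type $(i,+)$ then show that $(B\chi)_i$ is short. By the gate rows, each $\chi_v$ differs by a short form from the corresponding sum of the input forms $\chi^{\rm in}=(\chi_1,\dots,\chi_d)$. By the output rows, the entries of $A\chi^{\rm in}$ are short. The left inverse of $A$ makes the entries of $\chi^{\rm in}$ short, hence all $\chi_v$, hence all $x_j$.

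Thus $RH=I$ for an integer matrix $R$ with polynomially bounded absolute row sums. Choose $c_0$ so that $s=k^{c_0}$ bounds both these sums and the size of the scene. By \eqref{harm}, $(2\pi)^{-1}\Arg y_{1\ell}$ equals $(Hx)_\ell$ modulo $1$ up to an error of at most $\delta$. So $\hat x_j$ equals $x_j$ modulo $1$ up to $s\delta$. Then $|\hat x_j-x_j|\le s\delta$ unless $x_j$ is within $s\delta$ of $0$ or $1$, which proves (i).

\smallskip
\emph{Proof of (iii).} Start from $a=1/2$, and apply \eqref{unwrap} at frequency $1/2$ and then at frequency $3$. Condition \eqref{march} holds for small $\delta$, and the result satisfies $\|a-Mx\|_\infty\le\delta/2$. A linear program finds $\hat x\in[0,1]^D$ with $\|M\hat x-a\|_\infty\le\delta$. Then $\hat x-x=3RM(\hat x-x)$ has maximum norm at most $6s\delta$.

\smallskip
\emph{Proof of (ii).} We may clip $\hat x$ to $[0,1]^D$. Suppose that the bound fails. Then, for some $\gamma>0$ and infinitely many $k$, the quantity
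\[
\Gamma(\hat x,x)=\frac1D\sum_{j\text{ right}}\Big(\frac1{12}-|\hat x_j-x_j|^2\Big)\in[-1,1],
\]
or its analogue for left bumps, has expectation at least $\gamma$. The two cases are treated alike, so we assume the first.

Take $m$ pairs $(\mathbf a_i,g_i)$ as in Assumption~\ref{lwe}, with $\alpha=s^{-c-2}$. As in \cite{BLMR}, we pass to binary digits. Place the $k\log_2Q\le k^2$ digits of $\mathbf a_i$ in the left half of row $i$ of $A$, and fill the other entries with fresh random bits. Then $A$ is uniform. Build the scene, draw $u$ uniformly from $[0,1)^D$, and set
\[
y_{n\ell}=\e\big(n(Hu+\Pi g)_\ell\big)+\text{noise},
\]
with the noise of the theorem. Two uniform distributions on disks of radius $\delta$ whose centers are $\eta$ apart differ by at most $\eta/\delta$ in total variation. By the last assertion of Lemma~\ref{le1}, we can therefore generate any polynomial number of training pairs up to total variation $o(1)$. Run the algorithm, and accept with probability $(1+\Gamma(\hat x,u))/2$.

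Suppose first that $g_i=\mathbf a_i\cdot\mathbf s/Q+\varepsilon_i$. Let $\xi$ have the entry $2^l\mathbf s_j/Q$ in the column that holds digit $l$ of coordinate $j$, and zero elsewhere. Then $g=A\xi+\varepsilon$ modulo $1$. The vector $x=u+E\xi\bmod1$ is uniform and independent of the scene, and $x_j=u_j$ for every right bump. By \eqref{HE},
\[
Hu+\Pi g=Hx+\Pi\varepsilon\pmod1 .
\]
There are $O(s)$ measurements. By \eqref{harm}, the joint law of the scene, $x$ and $y$ is within total variation $Cs(\alpha+\epsilon)/\delta=O(1/s)$ of the true law. Hence $\mathbb E\,\Gamma(\hat x,u)\ge\gamma-o(1)$.

Suppose next that $g$ is uniform, and condition on $A$. For every $\xi$, the translation
\[
(u,g)\mapsto(u+E\xi,\ g-A\xi)\pmod 1
\]
preserves the law of $(u,g)$ and, by \eqref{HE}, leaves $y$ unchanged. Since row $j$ of $E$ is nonzero, it can shift $u_j$ by any amount. So $u_j$ is uniform and independent of the algorithm's input, and $\mathbb E\,\Gamma(\hat x,u)\le0$. The test has advantage at least $\gamma/2-o(1)$ for infinitely many $k$, contrary to Assumption~\ref{lwe}. \qed

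\bigskip
\noindent\textbf{Complete Cauchy data.} In Theorem~\ref{th3} we may shrink the mollification radius to $w=\delta^2/D$ and raise $K$ to a larger power of $k$. This changes neither $H$ nor the proof. Outside arcs of total length $O(\delta^2)$, the delay at a point of $\partial\Omega$ is then zero or equal to the delay of a known measured ray. By \eqref{ray}, the data $y$ yield the normalized Cauchy data $(\phi,\kappa_n^{-1}\partial_{\mathbf n}\phi)$ on all of $\partial\Omega$, with $L^2$ error at most $C\delta$. The lower bound (ii) therefore also applies to any efficient method that takes complete Cauchy data and must tolerate arbitrary errors of that size. This includes methods that first form Born reconstructions, as in \cite{LCLZ}.

\section{Conclusion}\label{sc5}
In the regime studied here, inverse medium scattering is efficiently solvable when the frequencies resolve the cycle ambiguity on each ray separately, and it is NP-hard when they do not. Only the boundary case $\delta=\delta_*$ is left undecided. The lower bounds apply to every misfit, optimizer and network architecture, and on geometric schedules level-by-level convex training covers the whole tractable range.

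The scope of these results should be kept in mind. The contrast is of the order of the wavelength, up to a factor polynomial in $s$, and the incident directions are fixed. The receivers are many wavelengths apart, and the bump positions in the hard scenes are designed. The exact threshold concerns bounded, arbitrary noise; for random noise we prove a separation by a factor of six in frequency. The network in Theorem~\ref{th2} acts on rays and is not the U-Net of \cite{LCLZ}. Finally, we do not claim that end-to-end training must fail when the low frequencies are available. Locating the threshold for strongly refracting media remains open.

\section*{Appendix. Proof of Lemma~\ref{le1}}
\begin{proof}
Rotate so that $\mathbf p=(1,0)$, and write $\mathbf r=(r_1,r_2)$ and $\kappa=\kappa_n$. Put $V=\kappa q_x=4\pi\nu_n\sum_jx_jb_j$, so that $\|V\|_{C^5}\le Cs$. With $G(\mathbf r)=\frac\ii4H_0^{(1)}(\kappa|\mathbf r|)$, the Lippmann--Schwinger equation reads
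\[
\phi=\phi^{\rm inc}+\mathcal T\phi,\qquad\mathcal Tu=\kappa\,G*(Vu).
\]
Define
\[
a(\mathbf r)=\exp\Big(\frac\ii2\int_{-\infty}^{r_1}V(t,r_2)\dd t\Big),\qquad\phi_0=a\,\phi^{\rm inc},\qquad f=Va .
\]
At a boundary point, $a$ is the number $\e(\nu_nt)$ in \eqref{ray}. Also $\|f\|_{C^5}\le Cs^6$.

\smallskip
\emph{The residual.} The Fourier transform of $f$ in its second variable satisfies
\[
|\hat f(t,\eta)|+|\partial_t\hat f(t,\eta)|\le Cs^6(1+|\eta|)^{-4},
\]
and it vanishes for $|t|\ge1$. Put $\mu=\sqrt{\kappa^2-\eta^2}$, with nonnegative real and imaginary parts. The plane-wave expansion of $G$ gives
\[
\mathcal T\phi_0(\mathbf r)=\frac\ii{4\pi}\int_{\mathbb R}e^{\ii\eta r_2}\frac\kappa\mu\int_{\mathbb R}e^{\ii\mu|r_1-t|+\ii\kappa t}\hat f(t,\eta)\dd t\dd\eta .
\]
Let $|\mathbf r|\le3$. The substitution $\eta=\kappa\eta'$ shows that the region $|\eta|>\kappa/2$ contributes $O(s^6\kappa^{-3})$, since the singularities of $1/\mu$ are integrable. For $|\eta|\le\kappa/2$ and $t>r_1$, the phase has $t$-derivative $\mu+\kappa\ge\kappa$. One integration by parts bounds this contribution by $Cs^6/\kappa$. For $|\eta|\le\kappa/2$ and $-1\le t<r_1$, we use
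\[
\Big|\frac\kappa\mu e^{\ii(\mu-\kappa)(r_1-t)}-1\Big|\le\frac{C\eta^2}\kappa .
\]
Fourier inversion and the identity $\partial_1a=\frac\ii2f$ now yield
\[
\mathcal T\phi_0=\frac\ii2\phi^{\rm inc}\int_{-\infty}^{r_1}f(t,r_2)\dd t+O(s^6/\kappa)=\phi_0-\phi^{\rm inc}+O(s^6/\kappa).
\]
Thus $w=\phi-\phi_0$ satisfies $w=g+\mathcal Tw$, with $|g|\le Cs^6/\kappa$ for $|\mathbf r|\le3$.

\smallskip
\emph{Stability.} We use the following case of \cite[Theorem 2.5]{GPS}. Let $q\ge0$ be Lipschitz, let $q$ and $h\in L^2$ have compact support in $\Omega$, and suppose that $1+q+\mathbf r\cdot\nabla q\ge1/2$ and $\kappa\ge1$. Then the outgoing solution of $\Delta z+\kappa^2(1+q)z=-h$ satisfies $\kappa\|z\|_{L^2(\Omega)}+\|\nabla z\|_{L^2(\Omega)}\le C\|h\|_{L^2}$, with an absolute constant $C$.

The hypothesis holds for $q_x$, because $|\nabla q_x|\le Cs/K$. The function $z=\mathcal Tw$ is the outgoing solution for $h=\kappa Vg$. Hence $\|w\|_{L^2(\Omega)}\le Cs\|g\|_{L^2(\Omega)}$. This argument applies to any $g\in L^2(\Omega)$, and $\mathcal T$ is compact, so
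\begin{equation}\label{inv}
\|(I-\mathcal T)^{-1}\|_{L^2(\Omega)\to L^2(\Omega)}\le Cs .
\end{equation}
Since $|G(\mathbf r)|\le C(\kappa|\mathbf r|)^{-1/2}$, the Cauchy--Schwarz inequality gives, for $|\mathbf r|\le3$,
\[
|w|\le|g|+C\kappa^{1/2}s\|w\|_{L^2(\Omega)}\le Cs^8\kappa^{-1/2}.
\]
Near $\partial\Omega$ we have $(\Delta+\kappa^2)w=-\phi^{\rm inc}\Delta a$, with $|\Delta a|\le Cs^2$. The interior gradient estimate on disks of radius $1/\kappa$ gives $\kappa^{-1}|\nabla w|\le Cs^8\kappa^{-1/2}$ on $\partial\Omega$. Together with $|\nabla a|\le Cs$, this proves \eqref{ray}.

\smallskip
\emph{Computation.} Let $P_h$ be the orthogonal projection onto piecewise constants on a square mesh of width $h$ in $[-1,1]^2$, which contains the support of $V$. The quoted estimate with $q=0$ gives $\|(I-P_h)\mathcal T\|\le Ch\kappa s$. By \eqref{inv}, the system $\phi_h=P_h\phi^{\rm inc}+P_h\mathcal T\phi_h$ has an inverse of norm at most $Cs$ once $h\kappa s^2$ is small. Its solution differs from $\phi$ in $L^2$ by at most $h$ times a polynomial in $K$. The same is true of $\phi^{\rm inc}+\mathcal T\phi_h$ at the receivers. The system has $O(h^{-2})$ unknowns. Its entries are integrals in at most four variables, with a logarithmic singularity, and Riemann sums evaluate them to any inverse polynomial accuracy in polynomial time. This proves the last assertion.
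\end{proof}

\end{document}
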